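\documentclass[onecolumn,10pt]{article}
\usepackage[margin=2.54cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{\ket{#1}\bra{#1}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbf 1}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\Ppg}{P_{\mathrm{pg}}}
\newcommand{\Rpg}{R_{\mathrm{pg}}}
\newtheorem{prop}{Proposition}

\title{\large\bf Tight uncertainty and monogamy relations for pretty good
measurement and entanglement recovery, via spin chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Renes determined how well two parties using optimal strategies can guess
conjugate observables of a finite-dimensional system, or recover entanglement
with it [arXiv:1707.01114]. We answer both questions for pretty good
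strategies. First, we show that the largest weighted score with memories of
dimension $\chi$ equals the variational energy density of a spin chain over
matrix product states of bond dimension $\chi$. For two mutually unbiased bases
in dimension $m$, and for entanglement recovery in dimension $\sqrt m$, this is
the Temperley--Lieb chain. The sharp bound on the sum of the two scores is
$1+2/\pi$ for qubit guessing, $2\ln2$ for qubit recovery, and an explicit series
for $m>4$. It is always below $1+2/m$, whereas optimal strategies reach
$1+1/\sqrt m$, and finite-dimensional memories never attain it. Second, for $n$
parties guessing anticommuting binary observables, the sharp bound on the sum
of the biases is the first absolute moment of the Kesten--McKay law.
\end{abstract}

\section{Introduction}

The pretty good measurement~\cite{belavkin,hw} and the pretty good recovery
map~\cite{bk,bcw} are the usual explicit substitutes for optimal strategies,
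and their performance is the operational meaning of the conditional collision
entropy. Much is known about how they and their variants compare with optimal
strategies when there is a single party~\cite{bk,irs,renes,lzj}. When two
parties compete, the picture is complete for optimal strategies. Suppose that
$B$ and $C$ try to guess two conjugate observables of a $d$-dimensional system
$A$, or that each tries to recover maximal entanglement with $A$.
Renes~\cite{renes} showed that in both games the tradeoff between their scores
$x$ and $z$ is an arc of the ellipse
\begin{align}
\label{eq:ellipse}
m(x+z-1)^2+\frac m{m-1}(x-z)^2=1\,,
\end{align}
where $m=d$ for guessing and $m=d^2$ for recovery. The second case confirmed a
conjecture of~\cite{kkr}. In particular, $x+z\leq1+1/\sqrt m$. What replaces the
ellipse if both parties play the pretty good strategy? It remains an outer
bound, and we know of no better one. The R\'enyi duality and uncertainty
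relations with side information~\cite{bcw,tbh,cbtw} pair the collision entropy
of one party with a different entropy of the other. Without side information
the guessing game obeys $x+z\leq 1+1/m$~\cite{larsen,wym}, but this fails for
quantum memories, as we will see.

Here we show that the answer is the ground state energy of an infinite spin
chain. The correspondence holds for any two measurements on a
finite-dimensional system, and it is exact for every memory dimension. For the
two games above the chain is the Temperley--Lieb chain, and~\eqref{eq:ellipse}
is the bound obtained by keeping only three of its sites. We characterize the
allowed scores, and the exact solutions of the chain then give, for a qubit $A$,
\begin{align}
\Ppg(X|B)+\Ppg(Z|C)<1+\frac2\pi\qquad\text{and}\qquad
\Rpg(A|B)+\Rpg(A|C)<2\ln 2\,.
\end{align}
Neither constant can be lowered. For large $m$ the sharp constant is
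$1+2/m+O(m^{-2})$. The dimerization of the chain appears as a straight segment
in the tradeoff curve for entanglement recovery when $d\geq3$. Finally, we find
the sharp relation for any number of parties guessing anticommuting binary
observables, where the chain is replaced by a tree.

Spin chains have been used before to bound the entanglement between neighbors
in a translation-invariant state~\cite{wootters,wvc}. In that problem the chain
is given, while here it has to be built from a single tripartite state. Our
tools are the canonical form of matrix product states~\cite{fnw,vidal} and the
reflection inequality of Kennedy, Lieb, and Shastry~\cite{kls}. The energies of
the chains are known results. What is new is that they are the optimal
constants in these relations.

\section{Setup}

\subsection{Pretty good scores}

The system $A$ and all memories are finite-dimensional, $d=|A|\geq2$, and
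inverses are taken on the support. A bar denotes complex conjugation in a
product basis, the basis of $A$ being fixed throughout. A \emph{task} is a
finite family $\cM=(M_j)$ of Hermitian operators on $A$. Its \emph{score} in
the state $\rho_{AB}$ is the nonnegative number
\begin{align}
\label{eq:score}
S(\cM|B)_\rho:=\sum_j\tr\big[\rho_B^{-1/2}\tau_j\rho_B^{-1/2}\tau_j\big]\,,
\qquad \tau_j=\tr_A[M_j\rho_{AB}]\,,
\end{align}
and its \emph{test} is the operator $\sum_jM_j\otimes\bar M_j$ on two copies of
$A$. There are three cases of interest.
\begin{itemize}
\item If $\cM$ is a POVM with outcome $X$, the score is the guessing
probability $\Ppg(X|B)$ of the pretty good measurement, whose elements are
$\rho_B^{-1/2}\tau_j\rho_B^{-1/2}$.
\item If the $\sqrt d\,M_j$ form an orthonormal basis of the Hermitian
operators, the score is $\frac1d\tr[(\rho_B^{-1/2}\rho_{AB})^2]$. This is the
squared fidelity $\Rpg(A|B)$ with the maximally entangled state $\Phi$ achieved
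by the pretty good recovery~\cite{bcw,renes}. The test is $\Phi$.
\item If $\cM$ consists of one observable $\Gamma$ with $\Gamma^2=\id$, the
score is the bias $2\Ppg(\Gamma|B)-1$, as one sees by inserting the POVM
$\frac12(\id\pm\Gamma)$ in~\eqref{eq:score}.
\end{itemize}
The sandwiched R\'enyi divergence of order two satisfies
$D_2(\rho_{XB},\pi_X\otimes\rho_B)=\log |X|\Ppg(X|B)$ and
$D_2(\rho_{AB},\pi_A\otimes\rho_B)=\log d^2\Rpg(A|B)$, where $\pi$ is the
maximally mixed state~\cite{renes}. Hence $\Ppg\geq1/|X|$ and $\Rpg\geq1/d^2$.

The score is unchanged by isometries on $B$, and by conjugating both the task
and the state. It is affine under mixing if a copy of the mixing variable is
given to $B$. Completing the square gives
\begin{align}
\label{eq:variational}
S(\cM|B)_\rho=\sum_j\max_{b=b^\dagger}\Big(2\,\tr[\rho_{AB}\,M_j\otimes b]
-\tr\big[\rho_B^{1/2}b\,\rho_B^{1/2}b\big]\Big)\,.
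\end{align}
The last trace is concave in $\rho_B$~\cite{wy}, so the score is convex in
$\rho$. A positive combination of scores may therefore be maximized over pure
states, without enlarging the memories.

\subsection{Pure states and reflection}

Let $\ket\psi_{LR}=\sum_as_a\ket{l_a}\ket{r_a}$ be a Schmidt decomposition, with
$A$ part of $L$. Then
$\tau_j=\sum_{a,a'}s_as_{a'}\bra{l_{a'}}M_j\ket{l_a}\,\ket{r_a}\bra{r_{a'}}$, and so
\begin{align}
\label{eq:dual}
S(\cM|R)_\psi=\sum_{j,a,a'}s_as_{a'}\big|\bra{l_a}M_j\ket{l_{a'}}\big|^2
=\sum_j\tr\big[\rho_L^{1/2}M_j\rho_L^{1/2}M_j\big]\,.
\end{align}
This is the known duality relation for the collision
entropy~\cite{bcw,tbh,irs}. It shows that the score is continuous on pure
states. Now suppose that $R$ contains a second copy $A'$ of $A$, with the task
$\bar\cM=(\bar M_j)$. The expectation of the test on $AA'$ is
$\sum_{j,a,a'}s_as_{a'}\bra{l_a}M_j\ket{l_{a'}}\bra{r_a}\bar M_j\ket{r_{a'}}$.
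Applying $|uv|\leq\frac12(|u|^2+|v|^2)$ to each term yields
\begin{align}
\label{eq:reflection}
\sum_j\bra\psi M_j\otimes\bar M_j\ket\psi\leq
\tfrac12S(\cM|R)_\psi+\tfrac12S(\bar\cM|L)_\psi\,.
\end{align}
This is the inequality of Kennedy, Lieb, and Shastry~\cite{kls}, read as a
statement about pretty good strategies.

\subsection{Gluing copies of a state}
\label{sec:gluing}

Let $\Psi$ be a pure state of $AB_1\dots B_n$, with $n\geq2$, and give party
$i$ the task $\cM_i$. Restrict each $B_i$ to the support of its marginal and use
an eigenbasis of that marginal for complex conjugation. For each $i$ we then
have Schmidt decompositions
\begin{align}
\ket\Psi=\sum_as^i_a\ket{l^i_a}\ket a_{B_i}\,,\qquad
\ket{\bar\Psi}=\sum_as^i_a\ket{\bar l^i_a}\ket a_{B_i}\,,\qquad s_a^i>0\,.
\end{align}
Consider the infinite $n$-regular tree, with edges colored so that each vertex
meets one edge of every color $1,\dots,n$. Call a vertex even or odd according
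to its distance from a root $o$. Given a finite subtree, place $\Psi$ on its
even vertices and $\bar\Psi$ on its odd vertices. For each edge of the subtree,
of color $i$ say, contract the two systems $B_i$ at its ends with
$\sum_a(s_a^i)^{-1}\bra a\bra a$. The result is a vector on one copy of $A$ per
vertex and on the uncontracted memories.

Attaching a new vertex along an edge of color $i$ acts on an uncontracted
memory by $\ket a\mapsto\ket{l_a^i}$ or $\ket a\mapsto\ket{\bar l_a^i}$, and both
maps are isometries. Thus all these vectors are normalized, and the marginal on
the copies of $A$ in a subtree does not change when the subtree grows. For a
single edge the vector is $\sum_as_a^i\ket{l_a^i}\ket{\bar l_a^i}$. Any subtree
can be grown from any of its edges, so~\eqref{eq:dual} implies that
\begin{align}
\label{eq:gluing}
\text{on every edge of color $i$, the test of $\cM_i$ has expectation }
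S(\cM_i|B_i)_\Psi\,.
\end{align}
Here and below, the conjugated operators of a test act on the odd vertex.

\section{Bounds}

Fix two tasks $\cM$ and $\cN$ and weights $\lambda,\mu>0$. The quantities we are
after are
\begin{align}
W_\chi:=\max_{\rho_{ABC}:\;|B|,|C|\leq\chi}\;
\lambda S(\cM|B)_\rho+\mu S(\cN|C)_\rho
\qquad\text{and}\qquad W:=\sup_\chi W_\chi\,.
\end{align}
Take a chain of copies of $A$ on the sites $0,1,\dots,2\ell$. Let $h_k$ act on
sites $k-1$ and $k$, as the test of $\cM$ for odd $k$ and as the test of $\cN$
for even $k$. Set
\begin{align}
H_\ell:=\sum_{r=1}^\ell\big(\lambda h_{2r-1}+\mu h_{2r}\big)\,.
\end{align}
Let $E_\ell$ be the largest eigenvalue of $H_\ell$, so that $-E_\ell$ is the
ground state energy of $-H_\ell$. Let $E_{\ell,\chi}$ be the largest expectation
of $H_\ell$ in a matrix product state of bond dimension $\chi$, meaning a unit
vector of Schmidt rank at most $\chi$ across every bond.

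On the one hand, let $\Psi$ be a pure state attaining $W_\chi$. For $n=2$ the
tree is a line, and gluing $2\ell+1$ copies gives a state in which $H_\ell$ has
expectation $\ell W_\chi$, by~\eqref{eq:gluing}. Only one contracted index
crosses each bond, so the Schmidt ranks are at most $\chi$. Measuring the two
memories at the ends in any basis cannot increase these ranks, and it preserves
the expectation on average. Hence $E_{\ell,\chi}\geq\ell W_\chi$.

On the other hand, let $\psi$ attain $E_{\ell,\chi}$. Each site defines a
tripartite state, in which $A$ is the site itself, $B$ is the part of the chain
beyond its $\cM$ bond, and $C$ is the part beyond its $\cN$ bond. At the two
end sites one of these is trivial. The marginals of $B$ and $C$ have rank at
most $\chi$. The weighted score of each site, with conjugated tasks at odd
sites, is therefore at most $W_\chi$. Apply~\eqref{eq:reflection} to every bond
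and add the results with their weights. Each site then contributes at most half
of its weighted score, so $E_{\ell,\chi}\leq\frac12(2\ell+1)W_\chi$. We have
proved the following.

\begin{prop}
\label{prop:main}
For any two tasks on a finite-dimensional system, any $\lambda,\mu>0$, and all
integers $\ell,\chi\geq1$,
\begin{align}
\label{eq:main}
\ell\,W_\chi\leq E_{\ell,\chi}\leq(\ell+\tfrac12)\,W_\chi\,.
\end{align}
Consequently $\ell W\leq E_\ell\leq(\ell+\frac12)W$, and
\begin{align}
W_\chi=\lim_{\ell\to\infty}\frac{E_{\ell,\chi}}\ell\,,\qquad
W=\lim_{\ell\to\infty}\frac{E_\ell}\ell\,.
\end{align}
\end{prop}

The proof also provides nearly optimal states. Take a ground state of
$-H_\ell$, let $A$ be a suitable site, give the two sides to $B$ and $C$, and
conjugate the state if the site is odd. The weighted score is at least
$\frac{2\ell}{2\ell+1}W$.

\subsection{Finite memories are never optimal}

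Optimal strategies reach the ellipse~\eqref{eq:ellipse} with no memory in the
guessing game, and with memories of dimension $d$ in the recovery
game~\cite{renes}. For pretty good strategies, every additional dimension helps.

\begin{prop}
\label{prop:strict}
Let $\lambda,\mu>0$, and suppose that no nonzero vector of $A$ is annihilated by
all the commutators $[M_j,N_k]$ of the two tasks. Then $W_{\chi+1}>W_\chi$ for
every $\chi$. In particular, no finite-dimensional state attains $W$.
\end{prop}

To see this, let $\Psi$ be a pure state attaining $W_\chi$, and restrict $B$ and
$C$ to the supports of their marginals. Suppose that the support of $\rho_{AC}$
were invariant under every $M_j$, and that of $\rho_{AB}$ under every $N_k$. By
the Schmidt decomposition there would be operators $b_j$ on $B$ and $c_k$ on $C$
with $M_j\ket\Psi=b_j\ket\Psi$ and $N_k\ket\Psi=c_k\ket\Psi$. Then
$M_jN_k\ket\Psi=c_kb_j\ket\Psi=N_kM_j\ket\Psi$, so all commutators would
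annihilate the support of $\rho_A$, contrary to the hypothesis.

Exchanging the parties if necessary, we may thus assume that the support of
$\rho_{AC}$ is not invariant under some $M_j$. There is then a unit vector
$\ket\varphi_{AC}$ orthogonal to this support for which
$g:=\sum_j\bra\varphi M_j\rho_{AC}^{1/2}M_j\ket\varphi>0$. Add one dimension
$\ket\perp$ to $B$, and for $\epsilon>0$ consider the state
$(\ket\Psi+\epsilon\ket\varphi_{AC}\ket\perp_B)/\sqrt{1+\epsilon^2}$. Its marginal
on $AC$ satisfies
\begin{align}
\rho_{AC}(\epsilon)=\frac{\rho_{AC}+\epsilon^2\ketbra\varphi}{1+\epsilon^2}\,,
\qquad
\rho_{AC}(\epsilon)^{1/2}
=\frac{\rho_{AC}^{1/2}+\epsilon\ketbra\varphi}{\sqrt{1+\epsilon^2}}\,.
\end{align}
By~\eqref{eq:dual}, the score of $B$ increases by $2g\epsilon+O(\epsilon^2)$. As
$\rho_C$ is invertible, the score of $C$ is a smooth function of the state of
$AC$ near $\rho_{AC}$, by~\eqref{eq:score}, and it changes by only
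$O(\epsilon^2)$. Taking $\epsilon$ small proves the proposition.

The hypothesis holds for entanglement recovery, where the commutators span the
traceless matrices. It also holds for two mutually unbiased bases, with
projectors $P_j$ and $Q_k$. Indeed, if $P_jQ_kv=Q_kP_jv$, then this vector lies
on two distinct lines and vanishes. Summing over $j$ and $k$ gives $v=0$.

\subsection{Uncertainty and monogamy relations}

We now specialize to the two games of~\cite{renes}. In the \emph{guessing game},
$X$ and $Z$ are the outcomes of any two mutually unbiased bases of $A$, and
$(x,z)=(\Ppg(X|B),\Ppg(Z|C))$ and $m=d$. In the \emph{recovery game},
$(x,z)=(\Rpg(A|B),\Rpg(A|C))$ and $m=d^2$.

\begin{prop}
\label{prop:region}
In these games $W$ depends only on $m$ and the weights. Denote it by
$W^{(m)}(\lambda,\mu)$. A pair $(x,z)$ arises from a finite-dimensional state
$\rho_{ABC}$ if and only if
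\begin{align}
\label{eq:region}
x,z\geq\tfrac1m\qquad\text{and}\qquad
\lambda x+\mu z<W^{(m)}(\lambda,\mu)\quad\text{for all }\lambda,\mu>0\,.
\end{align}
The supremum $w_m=W^{(m)}(1,1)$ of $x+z$ takes the values $w_2=1+2/\pi$,
$w_4=2\ln2$, and
\begin{align}
\label{eq:series}
w_m=\tanh\eta\,\Big(1+4\sum_{r=1}^\infty\frac1{1+e^{2r\eta}}\Big)
\qquad\text{for }m>4\,,
\end{align}
where $\eta>0$ is given by $\sqrt m=2\cosh\eta$. Moreover, $w_m<1+2/m$ for all
$m\geq2$, and $w_m=1+2/m+O(m^{-2})$.
\end{prop}

We begin with the dependence on $m$. In both games the $h_k$ are projectors
obeying the Temperley--Lieb relations~\cite{tl}
\begin{align}
\label{eq:tl}
h_kh_{k\pm1}h_k=\tfrac1mh_k\,,\qquad [h_k,h_{k'}]=0\quad\text{for }|k-k'|\geq2\,.
\end{align}
For recovery the first relation is the teleportation identity. For guessing it
follows from $P_jQ_kP_j=P_j/d$ and $Q_kP_jQ_k=Q_k/d$. In addition, the full-rank
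single-site state $\omega=\pi_A$ satisfies
\begin{align}
\label{eq:markov}
\tr_k[\omega_kh_k]=\tfrac1m\id\,,
\end{align}
where the subscript on $\tr$ and $\omega$ indicates the site.

For any chain of nearest-neighbor projectors, these two properties determine
$E_\ell$. This is the familiar equivalence of Temperley--Lieb
chains~\cite{tl,bb}, and we include a short proof following Jones~\cite{jones}.
Using only~\eqref{eq:tl} and $h_k^2=h_k$, every word in $h_1,\dots,h_k$ reduces
to a power of $1/m$ times a word containing $h_k$ at most once. For, by
induction, the word between two consecutive occurrences of $h_k$ can be taken to
contain $h_{k-1}$ at most once, and then the two occurrences merge. Let $\phi$
be the expectation in the product state $\omega^{\otimes(2\ell+1)}$. If $u$ and
$v$ are words in $h_1,\dots,h_{k-1}$, then~\eqref{eq:markov} gives
$\phi(uh_kv)=\phi(uv)/m$. Hence the value of $\phi$ on each word depends only on
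$m$. Since $H_\ell\geq0$ and $\omega$ has full rank,
$E_\ell=\lim_{p\to\infty}\phi(H_\ell^p)^{1/p}$, and the claim about $W$ follows
from Proposition~\ref{prop:main}.

For $\ell=1$ there are just two projectors, at the angle fixed
by~\eqref{eq:tl}. Proposition~\ref{prop:main} gives
\begin{align}
\label{eq:first}
W^{(m)}(\lambda,\mu)\leq E_1
=\tfrac12\Big(\lambda+\mu+\sqrt{(\lambda-\mu)^2+4\lambda\mu/m}\,\Big)\,.
\end{align}
The right-hand side is precisely the support function of the
ellipse~\eqref{eq:ellipse}.

Next, let $\cR$ be the set of attainable pairs. Its elements
satisfy~\eqref{eq:region}, by Proposition~\ref{prop:strict}. It is convex, since
both parties can be told which of two states was prepared. It contains
$(\frac1m,\frac1m)$, $(1,\frac1m)$, and $(\frac1m,1)$, which come from $\pi_A$,
$\Phi_{AB}$, and $\Phi_{AC}$. Conversely, let $(x,z)$ satisfy~\eqref{eq:region}.
By~\eqref{eq:first}, $x+\mu z<1+\mu/m+O(\mu^2)$ as $\mu\to0$. Therefore $x\leq1$,
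with $x<1$ whenever $z>\frac1m$, and likewise with $x$ and $z$ exchanged. If
either coordinate equals $\frac1m$, the pair lies in the triangle spanned by the
three points above. Otherwise $\frac1m<x,z<1$. Were the pair outside $\cR$,
there would be a real $(\lambda,\mu)\neq(0,0)$ with
$\lambda x+\mu z\geq\lambda x'+\mu z'$ for all $(x',z')\in\cR$. Comparison with
the three points forces $\lambda,\mu>0$, and this contradicts~\eqref{eq:region}.

It remains to evaluate $w_m$. For $m=2$ the two observables anticommute, and
Proposition~\ref{prop:tree} below, whose proof is independent of the present
one, gives
\begin{align}
\label{eq:ising}
W^{(2)}(\lambda,\mu)=\frac{\lambda+\mu}2
+\frac1{2\pi}\int_0^\pi\sqrt{\lambda^2+\mu^2+2\lambda\mu\cos\theta}\;d\theta\,.
\end{align}
This is the elliptic integral familiar from the transverse-field Ising chain.
It describes the whole region for a qubit, and it gives $w_2=1+2/\pi$.

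For $m\geq4$, write $\sqrt m=2\cosh\eta$ with $\eta\geq0$. On a chain of qubits,
let each $h_k$ project onto
$m^{-1/4}(e^{\eta/2}\ket{01}-e^{-\eta/2}\ket{10})$. Direct calculation
verifies~\eqref{eq:tl}, and~\eqref{eq:markov} with
$\omega=\mathrm{diag}(e^\eta,e^{-\eta})/\sqrt m$. We may therefore compute
$E_\ell$ in this chain. In terms of Pauli operators and $\Delta=\cosh\eta$,
\begin{align}
2\sqrt m\,h_k=\Delta-\big(\sigma^x_{k-1}\sigma^x_k+\sigma^y_{k-1}\sigma^y_k
+\Delta\sigma^z_{k-1}\sigma^z_k\big)+\sinh\eta\,(\sigma^z_{k-1}-\sigma^z_k)\,.
\end{align}
At equal weights the last term telescopes, and the middle one sums to the XXZ
Hamiltonian. Boundary terms do not affect the energy per site, so
$w_m=(\Delta-\varepsilon)/\sqrt m$, where $\varepsilon$ is the ground state
energy per site of
$\sum_k(\sigma^x_{k-1}\sigma^x_k+\sigma^y_{k-1}\sigma^y_k+\Delta\sigma^z_{k-1}\sigma^z_k)$.
This is known to be $1-4\ln2$ for $\Delta=1$, and
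\begin{align}
\varepsilon=\cosh\eta-2\sinh\eta\,\Big(1+4\sum_{r=1}^\infty\frac1{1+e^{2r\eta}}\Big)
\end{align}
for $\Delta>1$~\cite{hulthen,walker,yy}. The convergence of the Bethe roots, on
which these formulas rest, was proved by Kozlowski~\cite{kozlowski}. We obtain
$w_4=2\ln2$ and~\eqref{eq:series}.

Finally, $w_m<1+2/m$ follows from~\eqref{eq:first} for $m=2,3$, and from
$2\ln2<\frac32$ for $m=4$. For $m>4$ put $t=e^{-2\eta}$, so that
$1/m=t/(1+t)^2$. Comparing the sum with $\int_0^tds/(1+s)$, and the integral
with its trapezoidal approximation, gives
\begin{align}
(1+t)\,w_m=1-t+4\sum_{r=1}^\infty\frac{t^r-t^{r+1}}{1+t^r}
\leq1-t+4\ln(1+t)<1+t+\frac{2t}{1+t}\,.
\end{align}
This is the claimed bound. The first equality also shows that
$w_m=1+2t+O(t^2)$, which completes the proof of Proposition~\ref{prop:region}.

For $m=2,4,9$ the constants are approximately $1.637$, $1.386$, and $1.198$,
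against $1.707$, $1.5$, and $1.333$ for optimal strategies. The case $m=3$ is
the critical three-state Potts chain, whose Bethe ansatz solution~\cite{abb}
gives $w_3=\frac{10}9+\frac2{\sqrt3\,\pi}$. We quote this value from the physics
literature and make no use of it.

The bound can also be stated for the collision entropies
$H_2^\downarrow(X|B)=-\log\Ppg(X|B)$ and $H_2^\downarrow(A|B)=-\log(d\Rpg(A|B))$.
Using $xz\leq(x+z)^2/4$,
\begin{align}
H_2^\downarrow(X|B)+H_2^\downarrow(Z|C)>2\log\frac2{w_d}\,,\qquad
H_2^\downarrow(A|B)+H_2^\downarrow(A|C)>2\log\frac2{d\,w_{d^2}}\,.
\end{align}
Both are sharp. Exchanging the two tasks does not change $m$, so $\cR$ is
symmetric as well as convex, and its closure contains $(w_m/2,w_m/2)$.

The shape of $\cR$ reflects the phase of the chain. For $m=2$, the
function~\eqref{eq:ising} is differentiable for $\lambda,\mu>0$, so the tradeoff
curve has no straight part. For $m=d^2$ with $d\geq3$ it does have one. Up to a
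unitary on alternate sites, the recovery chain at equal weights is the
spin-$\frac{d-1}2$ chain of singlet projectors. Aizenman, Duminil-Copin, and
Warzel~\cite[Theorem~1.2]{adw} proved that for $d\geq3$ a sequence of its
finite-volume ground states converges to a state of period two, in which the
projectors on alternate bonds have different expectations $x_0\neq z_0$.
Restricting this state to $2\ell$ consecutive bonds shows that
$\lambda x_0+\mu z_0\leq E_\ell/\ell$ for all weights. At equal weights we also
have $\ell(x_0+z_0)\geq E_\ell-2$. Otherwise a finite-volume ground state could
be improved by replacing it on those sites with a top eigenvector of $H_\ell$,
since this costs at most $1$ on each of the two adjoining bonds. Letting
$\ell\to\infty$ gives $\lambda x_0+\mu z_0\leq W^{(m)}(\lambda,\mu)$ and
$x_0+z_0=w_m$. As $w_m\geq1+\frac1m$, both $x_0$ and $z_0$ are at least
$\frac1m$. By~\eqref{eq:region} and symmetry, the whole segment from $(x_0,z_0)$
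to $(z_0,x_0)$ lies on the boundary of $\cR$.

\subsection{More than two parties}

Let $\Gamma_1,\dots,\Gamma_n$ be pairwise anticommuting observables on $A$ with
$\Gamma_i^2=\id$, and suppose that party $i$ must guess $\Gamma_i$. If the
parties measure $\pm1$-valued observables $b_i$, the operators
$\Gamma_i\otimes b_i$ again anticommute. For optimal measurements the largest
sum of the biases with weights $\lambda_i$ is therefore
$(\sum_i\lambda_i^2)^{1/2}$, just as without memories~\cite{ww}.

Let $T$ be the adjacency operator of the tree of Section~\ref{sec:gluing}, with
weight $\lambda_i$ on the edges of color $i$, acting on square-summable
functions of the vertices. Let $\nu$ be its spectral measure at the root. The
bound just mentioned is the root mean square of $\nu$. For pretty good
measurements it is replaced by the mean absolute value.

\begin{prop}
\label{prop:tree}
Let $n\geq2$ and $\lambda_1,\dots,\lambda_n>0$, and let
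$\Gamma_1,\dots,\Gamma_n$ be pairwise anticommuting Hermitian unitaries on a
finite-dimensional system $A$. Then
\begin{align}
\label{eq:tree}
\sup_{\rho_{AB_1\dots B_n}}\;\sum_{i=1}^n\lambda_i
\big(2\Ppg(\Gamma_i|B_i)_\rho-1\big)=\bra o|T|\ket o=\int|t|\,d\nu(t)\,.
\end{align}
The supremum is over finite-dimensional memories and is not attained.
\end{prop}

Write $\beta_i=2\Ppg(\Gamma_i|B_i)-1$. The proof uses the Majorana
representation that solves Kitaev's model~\cite{kitaev}, which was studied on
the trivalent tree in~\cite{kav}. The tree is the Cayley graph of the free
product $G$ of $n$ copies of $\mathbb Z_2$, and $G$ acts on it transitively by
color-preserving automorphisms. The subgroup $G_0$ preserving parity acts freely
on the vertices, with two orbits.

For the upper bound we may take the state to be pure. Gluing defines a state of
the copies of $A$ on the infinite tree, which is $G_0$-invariant by
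construction. On an edge $e$ of color $i$, the test
$h_e=\Gamma_i\otimes\bar\Gamma_i$ has expectation $\beta_i$. The $h_e$ are
Hermitian unitaries. Two distinct ones anticommute if their edges share a vertex
and commute otherwise. Introduce anticommuting Hermitian unitaries $\gamma_v$,
one for each vertex, as generators of a Clifford algebra. The elements
$\mathrm i\gamma_v\gamma_w$, for edges with $v$ even and $w$ odd, obey the same
relations as the $h_e$. Their ordered products form a basis of the even part of
the algebra, because each even finite set of vertices of a tree is the boundary,
modulo two, of exactly one finite set of edges. Hence
$\mathrm i\gamma_v\gamma_w\mapsto h_e$ extends to a $*$-homomorphism, and the
glued state pulls back to a $G_0$-invariant state $\phi$ on the even part.

Define a real symmetric matrix by
$K_{vw}=K_{wv}=\phi(\mathrm i\gamma_v\gamma_w)$ for all even $v$ and odd $w$, with
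zeros between vertices of equal parity. Write $\gamma(f)=\sum_vf_v\gamma_v$. For
real, finitely supported $f$ on the even vertices and $f'$ on the odd vertices,
$\gamma(f)\gamma(f')$ has norm $\|f\|\|f'\|$. Thus $\|K\|\leq1$. On the bounded
operators commuting with $G_0$, let $\tau(U)=\frac12(U_{oo}+U_{o'o'})$, where
$o'$ is a neighbor of $o$. This is a tracial state, since $2\tau(UV)$ is the sum
of $U_{vw}V_{wv}$ over the $G_0$-orbits of pairs $(v,w)$. Every diagonal entry
of $TK$ equals $\sum_i\lambda_i\beta_i$, and so H\"older's inequality gives
\begin{align}
\sum_i\lambda_i\beta_i=\tau(TK)\leq\|K\|\,\tau(|T|)\leq\bra o|T|\ket o\,.
\end{align}

For the lower bound we cannot average over sites as before, because for
$n\geq3$ the boundary of a finite subtree is not negligible. We construct the
states directly instead. The measure $\nu$ is the free convolution of the
uniform measures on $\{\pm\lambda_i\}$. An atom of the free convolution of two
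measures requires an atom of each, with total mass greater than
one~\cite{bv}. So $\nu$ has no atoms, and by transitivity $T$ has no kernel.
Therefore $Y=\operatorname{sgn}T$ is a real, symmetric, orthogonal operator. It
commutes with $G$, and like $T$ it only connects vertices of opposite parity.
Set $J_{vw}=Y_{vw}$ for even $v$ and $J_{vw}=-Y_{vw}$ for odd $v$. Then $J$ is
real, antisymmetric, and orthogonal.

We need the following facts about fermionic Gaussian states~\cite{bravyi}. For
each finite real antisymmetric matrix $Q$ with $\|Q\|\leq1$ there is a Gaussian
state with $\langle\mathrm i\gamma_v\gamma_w\rangle=Q_{vw}$ for $v\neq w$. Its
restriction to a subset of the generators is the Gaussian state of the
corresponding submatrix. After an orthogonal change of generators, its density
operator $\sigma$ is proportional to
$\prod_k(\id+\mathrm it_k\gamma_{2k-1}\gamma_{2k})$. Conjugating by
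$\gamma_{2k-1}$ or $\gamma_{2k}$ only changes the sign of $t_k$, and a
mode-by-mode calculation gives, for real $f$,
\begin{align}
\label{eq:gaussian}
\tr\big[\sigma^{1/2}\gamma(f)\,\sigma^{1/2}\gamma(f)\big]
=\bra f(\id+Q^2)^{1/2}\ket f\,.
\end{align}

Let $o_i$ be the neighbor of $o$ along color $i$, and let $R_i$ be the component
containing $o_i$ when $o$ is removed. Choose finite sets $F_i\subset R_i$ of even
size and put $F=\{o\}\cup F_1\cup\dots\cup F_n$. Let $B_i$ carry an irreducible
family of anticommuting Hermitian unitaries $g_w$, $w\in F_i$. The operators
$\Gamma_i\otimes g_w$, over all $i$ and $w\in F_i$, anticommute pairwise and
square to one. So do the $\mathrm i\gamma_o\gamma_w$, which generate the even
part of the Clifford algebra on $F$. This is a full matrix algebra, as $|F|-1$
is even. Hence
\begin{align}
\mathrm i\gamma_o\gamma_w\mapsto\Gamma_i\otimes g_w
\end{align}
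extends to a $*$-embedding which preserves the normalized trace. Let $\rho$ be
the normalized image of the Gaussian density operator whose matrix $Q$ is the
restriction $J_F$ of $J$ to $F$.

In this state $\Gamma_i\otimes g_w$ has expectation $Y_{ow}$. For $w,w'\in F_i$
the embedding takes $\gamma_w\gamma_{w'}$ to $g_wg_{w'}$, so $\rho_{B_i}$ agrees
on even monomials with the Gaussian state of $J_{F_i}$. Both vanish on odd
monomials. Indeed, a monomial in the expansion of $\rho$ that is odd on $B_i$
and trivial on the other memories acts on $A$ as $\Gamma_i$, which is traceless.
Thus $\rho_{B_i}$ is that Gaussian state. For real $f$ supported on $F_i$, choose
$b=\sum_wf_wg_w$ in~\eqref{eq:variational} and use~\eqref{eq:gaussian} to get
\begin{align}
\label{eq:trial}
\beta_i\geq2\bra oY\ket f-\bra f(\id+J_{F_i}^2)^{1/2}\ket f\,.
\end{align}

Now let every $F_i$ increase to $R_i$. The contractions $J_{F_i}$ converge
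strongly to $J_{R_i}$, and hence so do the square roots in~\eqref{eq:trial} to
$(\id+J_{R_i}^2)^{1/2}$. Let $D$ be the block of $Y$ with columns in $R_i$ and
rows in its complement. Orthogonality of $J$ gives $\id+J_{R_i}^2=D^\dagger D$.
It follows that
\begin{align}
\liminf\beta_i\geq2\bra oD\ket f-\bra f|D|\ket f
\end{align}
for all real, finitely supported $f$ on $R_i$, and by continuity for all real
square-summable $f$. With the polar decomposition $D=U|D|$, the choice
$\ket f=U^\dagger\ket o$ makes the right-hand side $\bra o|D^\dagger|\ket o$. The
element of $G$ exchanging $o$ and $o_i$ exchanges $R_i$ with its complement, and
so $D$ with $D^\dagger$. Hence $\bra o|D^\dagger|\ket o=\bra{o_i}|D|\ket{o_i}$, and
the Cauchy--Schwarz inequality yields
\begin{align}
Y_{oo_i}=\bra oU|D|\ket{o_i}
\leq\sqrt{\bra o|D^\dagger|\ket o\,\bra{o_i}|D|\ket{o_i}}\leq\liminf\beta_i\,.
\end{align}
Since $\sum_i\lambda_iY_{oo_i}=\bra oTY\ket o=\bra o|T|\ket o$, this
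proves~\eqref{eq:tree}.

If the supremum were attained, it would be attained by a pure state $\Psi$.
Apply the perturbation from the proof of Proposition~\ref{prop:strict} to party
$i$, with $\varphi$ a vector of $A$ and all the other memories. The other scores
again change by only $O(\epsilon^2)$. Optimality thus forces
$\Gamma_i\ket\Psi=b_i\ket\Psi$ for some operator $b_i$ on $B_i$, for each $i$.
But then $[\Gamma_1,\Gamma_2]\ket\Psi=0$, which is impossible because the
commutator is invertible. This completes the proof.

For $n=2$ the tree is a line, and on the even vertices $T^2$ is the Fourier
multiplier $\lambda_1^2+\lambda_2^2+2\lambda_1\lambda_2\cos\theta$. This
gives~\eqref{eq:ising}. For $n\geq3$ and unit weights, $\nu$ is the Kesten--McKay
law, with density $n\sqrt{4(n-1)-t^2}/(2\pi(n^2-t^2))$ on
$|t|\leq2\sqrt{n-1}$~\cite{kesten,mckay}. Integrating gives the sharp relation
\begin{align}
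\sum_{i=1}^n\big(2\Ppg(\Gamma_i|B_i)-1\big)
<\frac n\pi\Big(2\sqrt{n-1}-(n-2)\arctan\frac{2\sqrt{n-1}}{n-2}\Big)\,.
\end{align}
For three parties guessing the three Pauli observables of a qubit, the constant
is approximately $1.525$, against $\sqrt3$ for optimal measurements. For large
$n$ it is asymptotic to $\frac8{3\pi}\sqrt n$. Without memories the left-hand
side is $\sum_i\langle\Gamma_i\rangle^2\leq1$, so the advantage that quantum
memories give to pretty good guessers grows without bound.

\section{Discussion and open problems}

Copies of a tripartite state can be glued into a chain whose bond energies are
its pretty good scores. Conversely, the bond energies of any pure state of the
chain are bounded by the pretty good scores of its sites. These two facts
determine the pretty good counterparts of the uncertainty and monogamy regions
of~\cite{renes}. As for optimal strategies, guessing in dimension $d^2$ and
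recovery in dimension $d$ lead to the same region, and the Temperley--Lieb
relations account for the coincidence.

For $m>2$ and unequal weights we have no closed form for
$W^{(m)}(\lambda,\mu)$, although~\eqref{eq:main} determines it to any desired
accuracy. Already for $m=4$ a formula would give the energy of the Heisenberg
chain with alternating couplings. Another open question is how fast $W_\chi$
approaches $W$. Every state of $2\ell+1$ sites has bond dimension at most
$d^\ell$, so Proposition~\ref{prop:main} gives $W-W_\chi=O(1/\log\chi)$. The
heuristic theory of finite-entanglement scaling~\cite{pollmann} suggests a power
law in $\chi$ for $m\leq4$ and equal weights, with an exponent set by the central
charge.

Entanglement recovery by three or more parties also remains open. Gluing still
bounds the scores by the energy of a model on the tree, which for qubits is the
Heisenberg antiferromagnet. However, our proof of achievability on the tree
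relies on Gaussian states, and we do not know whether the bound is tight in that
case.

\begin{thebibliography}{99}
\small
\bibitem{belavkin} V.~P. Belavkin, Stochastics \textbf{1}, 315 (1975).
\bibitem{hw} P.~Hausladen and W.~K. Wootters, J. Mod. Opt. \textbf{41}, 2385 (1994).
\bibitem{bk} H.~Barnum and E.~Knill, J. Math. Phys. \textbf{43}, 2097 (2002).
\bibitem{bcw} M.~Berta, P.~J. Coles, and S.~Wehner, Phys. Rev. A \textbf{90},
062127 (2014), arXiv:1302.5902.
\bibitem{irs} R.~Iten, J.~M. Renes, and D.~Sutter, IEEE Trans. Inf. Theory
\textbf{63}, 1270 (2017), arXiv:1608.08229.
\bibitem{renes} J.~M. Renes, ``Better bounds on optimal measurement and
entanglement recovery, with applications to uncertainty and monogamy
relations'', arXiv:1707.01114 (2017).
\bibitem{lzj} B.~Li, G.~Zheng, and L.~Jiang, ``Advancing the theory of pretty
good quantum operations'', arXiv:2611.31207 (2026).
\bibitem{kkr} A.~Kay, D.~Kaszlikowski, and R.~Ramanathan, Phys. Rev. Lett.
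\textbf{103}, 050501 (2009).
\bibitem{tbh} M.~Tomamichel, M.~Berta, and M.~Hayashi, J. Math. Phys.
\textbf{55}, 082206 (2014).
\bibitem{cbtw} P.~J. Coles, M.~Berta, M.~Tomamichel, and S.~Wehner, Rev. Mod.
Phys. \textbf{89}, 015002 (2017), arXiv:1511.04857.
\bibitem{larsen} U.~Larsen, J. Phys. A \textbf{23}, 1041 (1990).
\bibitem{wym} S.~Wu, S.~Yu, and K.~M{\o}lmer, Phys. Rev. A \textbf{79}, 022104 (2009).
\bibitem{wootters} W.~K. Wootters, Contemp. Math. \textbf{305}, 299 (2002).
\bibitem{wvc} M.~M. Wolf, F.~Verstraete, and J.~I. Cirac, Int. J. Quantum Inf.
\textbf{1}, 465 (2003).
\bibitem{fnw} M.~Fannes, B.~Nachtergaele, and R.~F. Werner, Commun. Math. Phys.
\textbf{144}, 443 (1992).
\bibitem{vidal} G.~Vidal, Phys. Rev. Lett. \textbf{91}, 147902 (2003).
\bibitem{kls} T.~Kennedy, E.~H. Lieb, and B.~S. Shastry, J. Stat. Phys.
\textbf{53}, 1019 (1988).
\bibitem{wy} E.~P. Wigner and M.~M. Yanase, Proc. Natl. Acad. Sci. USA
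\textbf{49}, 910 (1963); E.~H. Lieb, Adv. Math. \textbf{11}, 267 (1973).
\bibitem{tl} H.~N.~V. Temperley and E.~H. Lieb, Proc. R. Soc. Lond. A
\textbf{322}, 251 (1971).
\bibitem{bb} M.~N. Barber and M.~T. Batchelor, Phys. Rev. B \textbf{40}, 4621 (1989).
\bibitem{jones} V.~F.~R. Jones, Invent. Math. \textbf{72}, 1 (1983).
\bibitem{hulthen} L.~Hulth\'en, Ark. Mat. Astron. Fys. \textbf{26A}, no.~11 (1938).
\bibitem{walker} L.~R. Walker, Phys. Rev. \textbf{116}, 1089 (1959).
\bibitem{yy} C.~N. Yang and C.~P. Yang, Phys. Rev. \textbf{150}, 321 and 327 (1966).
\bibitem{kozlowski} K.~K. Kozlowski, Commun. Math. Phys. \textbf{357}, 1009
(2018), arXiv:1508.05741.
\bibitem{abb} F.~C. Alcaraz, M.~N. Barber, and M.~T. Batchelor, Ann. Phys.
\textbf{182}, 280 (1988).
\bibitem{adw} M.~Aizenman, H.~Duminil-Copin, and S.~Warzel, Ann. Henri
Poincar\'e \textbf{21}, 2737 (2020), arXiv:2002.02543.
\bibitem{ww} S.~Wehner and A.~Winter, J. Math. Phys. \textbf{49}, 062105 (2008).
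\bibitem{kitaev} A.~Kitaev, Ann. Phys. \textbf{321}, 2 (2006).
\bibitem{kav} I.~Kimchi, J.~G. Analytis, and A.~Vishwanath, Phys. Rev. B
\textbf{90}, 205126 (2014).
\bibitem{bv} H.~Bercovici and D.~Voiculescu, ``Regularity questions for free
convolution'', Oper. Theory Adv. Appl. \textbf{104}, 37 (1998).
\bibitem{bravyi} S.~Bravyi, Quantum Inf. Comput. \textbf{5}, 216 (2005).
\bibitem{kesten} H.~Kesten, Trans. Amer. Math. Soc. \textbf{92}, 336 (1959).
\bibitem{mckay} B.~D. McKay, Linear Algebra Appl. \textbf{40}, 203 (1981).
\bibitem{pollmann} F.~Pollmann, S.~Mukerjee, A.~M. Turner, and J.~E. Moore,
Phys. Rev. Lett. \textbf{102}, 255701 (2009).
\end{thebibliography}

\end{document}
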